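# How Many Levels Must Federated Compositional AUC Maximization Send? The Sharp Dimension of a Gradient Descent Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-level compositional AUC maximization places $K$ gradient steps on the cross-entropy loss inside the AUC loss, and its federated solver transmits one copy of the model per step. We determine how many model-sized vectors these $K$ levels contain. Suppose the inner learning rate times the Hessian has spectrum in $[-\rho,1]$, where $0\le\rho\le1$. Then the worst-case relative error of the best $r$-dimensional approximation of the levels is, up to absolute constants,
$$\min\{1,\ \sqrt{\Lambda}/r,\ \Lambda/r^{3/2}\}.$$
Here $\Lambda=1+\rho K$ for the root-mean-square error, and $\Lambda=\log(K/r)+\rho K$ for the error at the worst level. The first rate is attained by sending the levels $\lfloor K(i/r)^3\rfloor$ and interpolating, for any number of heterogeneous devices. We also prove matching bounds in bits for arbitrary codes. For convex losses, the dimension needed at a fixed small worst-level accuracy is $\Theta(\sqrt{\log K})$. This is a sharp finite-time form of the classical examples in which convex descent fails to converge in norm.

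## 1. Introduction

Federated AUC maximization trains a classifier on imbalanced data held by many devices. Its compositional form takes a gradient step on the cross-entropy loss before evaluating the AUC loss (Yuan et al., 2022). Zhang et al. (2024) extended this to $K$ steps and proposed LocalSMCGDAM, which tracks each step as a separate level. They bound its number of communication rounds by $O(\epsilon^{-3})$, with an exponent that does not depend on $K$.

The size of each message does depend on $K$. Steps 12–14 of their algorithm average all $K$ level estimators, and each estimator is as large as the model. Lipschitz continuity of the levels does not help: iterating a cyclic shift produces $K$ orthogonal vectors. In AUC maximization, however, the levels are consecutive iterates of gradient descent on one loss. We therefore ask: **how many model-sized vectors are needed to describe $K$ levels of gradient descent?**

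We answer this up to absolute constants. For relative error $\epsilon$ in the range $CK^{-1/2}\le\epsilon\le c$, the two extreme cases need the following numbers of vectors.

| Inner loss | Root-mean-square error | Error at the worst level |
|---|---|---|
| Smooth convex ($\rho=0$) | $\Theta(\epsilon^{-2/3})$ | $\Theta\big(\min\{\sqrt{\log K}/\epsilon,\ ((\log K)/\epsilon)^{2/3}\}\big)$ |
| Smooth nonconvex ($\rho=1$) | $\Theta(\sqrt K/\epsilon)$ | $\Theta(\sqrt K/\epsilon)$ |

Our contributions are as follows.

- We give a synchronization step that sends a fixed sparse set of levels. It preserves the device average of every level exactly, and it needs no assumption on heterogeneity.
- We prove that its error rate is optimal, even against a subspace chosen after seeing the trajectory. We also find the optimal worst-level rate. Both results cover every amount of nonconvexity $\rho\in[0,1]$.
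- We show that, in dimension $d$, reaching the root-mean-square accuracy of $r$ vectors costs $\Theta(rd)$ bits under any encoding.

## 2. Related Work

### 2.1. Multi-Level Compositional Optimization

Level-independent rates for general compositions were obtained by Balasubramanian et al. (2022) and improved by Jiang et al. (2022). Gao (2024) treats the decentralized case. Jiang et al. (2026) give recent momentum methods and a survey of federated results. These works allow unrelated maps at different levels, so they do not exploit redundancy between levels.

Redundancy has been used to save memory in unrolled differentiation. DrMAD (Fu et al., 2016) heuristically replaces a training run by the segment between its endpoints, which is our interpolation with $r=1$. Checkpointing (Griewank, 1992) recomputes missing iterates exactly. That requires access to the loss, which a server does not have.

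### 2.2. Geometry of Gradient Descent Trajectories

**Low-Dimensional Trajectories.** Experiments find that training stays close to a low-dimensional subspace (Gur-Ari et al., 2018), and this has been used for federated compression (Azam et al., 2022). Antognini & Sohl-Dickstein (2018) compare the effect with the principal components of a random walk. For quadratic losses, the steps form a Krylov matrix, whose $\epsilon$-rank is $O(\log K\log(1/\epsilon))$ (Beckermann & Townsend, 2017). This is the closest rank theorem we know. Our lower bounds show that it does not extend to smooth convex losses.

**Length, Regularity and Noncompactness.** Gupta et al. (2021) bound the length of gradient descent paths, sharply for quadratics and exponentially in the dimension for general convex losses. Our energy estimate is a discrete, weakly convex version of one due to Brézis (1973). The exponent $3/2$ parallels the time regularity of evolution inequalities found by Savaré (1996).

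Baillon (1978), Güler (1991) and Hundal (2004) constructed convex dynamics that converge weakly but not in norm. One of our constructions borrows two ideas from this area. The first is a curve that drifts through orthogonal directions, as in Hundal's example. The second is an exponential slowdown that turns a curve into a convex gradient flow (Durand-Cartagena & Lemenant, 2019). To our knowledge, the sharp dimension of these trajectories has not been determined before, for either convex or nonconvex losses.

## 3. Synchronizing a Sparse Set of Levels

### 3.1. Preliminaries

Zhang et al. (2024) study
$$\min_x\max_y\ \frac1N\sum_{n=1}^N f_n\Big(\frac1N\sum_{n'=1}^N G_{n'}^{(K)}(x),\,y\Big).\tag{1}$$
Here $f_n$ is the AUC loss on device $n$. The map $G_n^{(k)}$ is the $k$-fold iterate of $g_n(x)=x-\eta'\nabla\mathcal L_n(x)$, where $\mathcal L_n$ is the local cross-entropy loss. Device $n$ holds a model $h_n^{(0)}=x_n$ and estimators $h_n^{(k)}$ of $G_n^{(k)}(x_n)$.

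The letters $c,C$ and the symbols $\gtrsim,\asymp$ refer to positive absolute constants.

### 3.2. Problem Definition

Fix one device and write $u_k=G^{(k)}(x)\in\mathbb R^d$. The radius of the trajectory $u=(u_0,\dots,u_K)$ is
$$R=\max_k\|u_k-u_K\|.$$
For a sequence $s=(s_0,\dots,s_K)$, put
$$\|s\|_{\rm av}=\Big(\frac1{K+1}\sum_k\|s_k\|^2\Big)^{1/2},\qquad \|s\|_{\max}=\max_k\|s_k\|.$$
For $*\in\{\mathrm{av},\max\}$, the width of the trajectory is
$$w_*(r)=\inf_A\big\|(\operatorname{dist}(u_k,A))_k\big\|_*,\tag{2}$$
where $A$ ranges over affine subspaces of dimension at most $r$. In particular, $w_{\rm av}(r)^2$ is the variance left after $r$ principal components. We seek the largest possible value of $w_*(r)/R$.

**Key Challenges.** The Hessian can change at every step, so spectral arguments for quadratics are unavailable. Estimates through the Lipschitz constant $C_g$ of one level cost a factor $C_g^K$. Path length does not determine the answer either, since a long path can lie near a small subspace.

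### 3.3. Algorithm

For $S\subseteq\{0,\dots,K\}$ containing $0$ and $K$, let $I_S$ keep the entries of a sequence indexed by $S$ and fill in the rest by linear interpolation in $k$. Algorithm 1 replaces Steps 12–14 of LocalSMCGDAM. Graded grids are a classical tool in spline approximation, and ours is cubic:
$$S_r=\{\lfloor Ki^3/r^3\rfloor:\ i=0,\dots,r\}.\tag{3}$$

> **Algorithm 1** Sparse-level synchronization
>
> **Input:** a set $S$, by default $S_r$.
> 1. Each device $n$ sends $h_n^{(k)}$ for $k\in S$.
> 2. The server returns $\bar h^{(k)}=\frac1N\sum_n h_n^{(k)}$ for $k\in S$.
> 3. Each device sets $h_n^+=h_n+I_S(\bar h-h_n)$.

## 4. Theoretical Analysis

**Assumption 4.1.** For some $\rho\in[0,1]$, the function $\psi(x)=\frac12\|x\|^2-\eta'\mathcal L(x)$ is convex and $g=\nabla\psi$ is $(1+\rho)$-Lipschitz.

For twice differentiable losses, this says $-\rho I\preceq\eta'\nabla^2\mathcal L\preceq I$. Every $L$-smooth loss with $\eta'\le1/L$ satisfies it with $\rho=\eta'L$, and with $\rho=0$ if the loss is convex. No minimizer is required. We call the resulting sequence $u$ a *$\rho$-trajectory*.

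Throughout, $r$ is an integer with $1\le r\le K/10$. Define
$$\mathcal E(r,\Lambda)=\min\Big\{1,\frac{\sqrt\Lambda}{r},\frac{\Lambda}{r^{3/2}}\Big\},\qquad \Lambda_{\rm av}=1+\rho K,\qquad \Lambda_{\max}=\log\frac Kr+\rho K.$$

**Theorem 4.2 (Upper bounds).** *Every $\rho$-trajectory has the following properties.*

*(a) The cubic grid gives $\|u-I_{S_r}u\|_{\rm av}\le40R\,\mathcal E(r,\Lambda_{\rm av})$.*

*(b) Some set $S$ of at most $7r$ levels gives $\|u-I_Su\|_{\max}\le8R\,\mathcal E(r,\Lambda_{\max})$. It can be computed from $\rho$ and the $K$ step lengths.*

**Theorem 4.3 (Lower bounds).** *For every $\rho\in[0,1]$, $d\ge K$ and $*\in\{\mathrm{av},\max\}$, there is a $\rho$-trajectory in $\mathbb R^d$ with $R=1$ and $w_*(r)\ge c\,\mathcal E(r,\Lambda_*)$.*

Changing $r$ by a constant factor changes these rates by a constant factor. Hence
$$\sup_u\ w_*(r)/R\ \asymp\ \mathcal E(r,\Lambda_*).\tag{4}$$

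Nonlinear encodings do no better in root-mean-square error. Let $B(\epsilon)$ be the least number of bits in a fixed-length code that describes, to $\|\cdot\|_{\rm av}$-error $\epsilon$, every $\rho$-trajectory in $\mathbb R^d$ with $u_0=0$ and $R\le1$.

**Theorem 4.4 (Bits).** *If $d\ge K$, then $B\big(C\mathcal E(r,\Lambda_{\rm av})\big)\le Crd$ and $B\big(c\,\mathcal E(r,\Lambda_{\rm av})\big)\ge crd$.*

**Corollary 4.5 (Synchronization).** *Let every $\mathcal L_n$ satisfy Assumption 4.1. Let $u_n$ be its trajectory from a possibly random point $x_n$, with radius $R_n$, and put $\bar R^2=\frac1N\sum_n\mathbb E R_n^2$. Suppose that $\frac1N\sum_n\mathbb E\|h_n^{(k)}-u_{n,k}\|^2\le\Delta^2$ for all $k$. Then Algorithm 1 with $S=S_r$ satisfies*
$$\frac1N\sum_nh_n^+=\bar h,\qquad \Big(\frac1N\sum_n\mathbb E\|h_n^+-\bar h\|_{\rm av}^2\Big)^{1/2}\le40\bar R\,\mathcal E(r,\Lambda_{\rm av})+2\Delta .$$
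*If $h_n=u_n$ is deterministic, then one common set of at most $7r$ levels gives, at every level, root-mean-square disagreement across devices at most $8\bar R\,\mathcal E(r,\Lambda_{\max})$.*

*Remark 4.6.* With $C_g=1+\rho$, we have $\rho K\asymp\log(C_g^K)$. The exponential constant of multi-level analyses thus enters (4) only through its logarithm. The average error is the one that controls the compositional gradient. Indeed, $u_K$ is kept exactly, and if $\nabla g$ is $L_g$-Lipschitz, then interpolation changes the product of the $K$ Jacobians by at most $C_g^{K-1}L_g(K+1)\|u-I_Su\|_{\rm av}$.

*Remark 4.7.* The principal component variances of the iterates satisfy $\lambda_{2r}\le w_{\rm av}(r)^2/r$. For convex losses, they therefore decay at least as fast as $R^2r^{-4}$, uniformly in $K$ and $d$. For a high-dimensional random walk, the decay is $r^{-2}$.

*Remark 4.8.* The growth as $\sqrt{\log K}$ is a nonlinear effect. For a convex quadratic, any two steps have nonnegative inner product. The trajectory then makes at most $\epsilon^{-2}$ successive moves of size $\epsilon R$, however large $K$ is.

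**Proof sketch.** A gradient descent path can turn only by losing speed, and it can regain speed only by a factor $1+\rho$ per step. Lemma A.3 bounds the deviation from a chord by the speed lost along it. Lemma A.2 bounds a weighted total of these losses, and the grids spread this total over their gaps. For the lower bounds, we prescribe the inner products of the steps and then build a loss that produces them. Directions with autoregressive correlations give the $r^{-3/2}$ regime. Adding a bounded curve that drifts through orthogonal directions gives the $r^{-1}$ regime.

## 5. Conclusion

Equation (4) gives the worst-case dimension of the $K$ levels in compositional AUC maximization. A fixed cubic grid attains the root-mean-square rate without knowledge of the loss.

The results concern scaling in $K$, and they offer no saving at the value $K=3$ used in the main experiments of Zhang et al. (2024). Corollary 4.5 controls one synchronization. We have not reanalyzed the convergence of the full outer loop or run experiments. The lower bounds are over all losses satisfying Assumption 4.1, so a particular architecture may compress better.

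## A. Appendix: Theoretical Proof

Put $\mu=\rho/(1+\rho)$, so that $\rho/2\le\mu\le\rho$. For $0\le k<K$, define
$$v_k=u_k-u_{k+1},\qquad a_k=\|v_k\|^2,\qquad m_k=(1+4\rho)a_k-a_{k+1},$$
with $a_K=0$. On a $\rho$-trajectory, $a_{k+1}\le(1+\rho)^2a_k\le(1+3\rho)a_k$. Hence
$$m_k\ge\rho a_k+(a_k-a_{k+1})_+.\tag{5}$$

The first lemma is a form of the interpolation theorem of Taylor et al. (2017). We include its short proof.

**Lemma A.1.** *A sequence $u$ is a $\rho$-trajectory if and only if there are numbers $\phi_1,\dots,\phi_K$ with*
$$\phi_i\ge\phi_j+\langle v_{j-1},u_i-u_j\rangle-\frac\mu2\|u_i-u_j\|^2\qquad(1\le i,j\le K).\tag{6}$$

*Proof.* A convex function $\psi$ has a $(1+\rho)$-Lipschitz gradient exactly when its conjugate $\psi^*$ is $(1-\mu)$-strongly convex. Also, $u_j=\nabla\psi(u_{j-1})$ is equivalent to $u_{j-1}\in\partial\psi^*(u_j)$. Given $\psi$, strong convexity yields (6) with $\phi_j=\psi^*(u_j)-\frac12\|u_j\|^2$.

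Conversely, given (6), let $\psi$ be the conjugate of
$$z\mapsto\tfrac12\|z\|^2+\max_j\Big\{\phi_j+\langle v_{j-1},z-u_j\rangle-\tfrac\mu2\|z-u_j\|^2\Big\}.$$
This function is $(1-\mu)$-strongly convex. By (6), the $j$-th piece attains the maximum at $u_j$. So $u_j+v_{j-1}=u_{j-1}$ is a subgradient there. □

### A.1. Upper Bounds

**Lemma A.2.** *For a $\rho$-trajectory and $0\le k<q\le K$,*
$$\|u_k-u_q\|^2-(1-\mu)\|u_{k+1}-u_q\|^2\ge a_k+(2-\mu)\sum_{l=k+1}^{q-1}a_l.\tag{7}$$
*Moreover, for $T\in\{1,\dots,K\}$ and $\omega_k=\min\{k+1,T\}$,*
$$\sum_{k<K}\omega_ka_k\le(1+\rho T)R^2,\qquad\sum_{k<K}\omega_k^2m_k\le4(1+\rho T)^2R^2.\tag{8}$$

*Proof.* Taking $(i,j)=(l,l+1)$ in (6) gives $\phi_l-\phi_{l+1}\ge(1-\mu/2)a_l$. Taking $(i,j)=(q,k+1)$ gives
$$\langle v_k,u_{k+1}-u_q\rangle\ge\phi_{k+1}-\phi_q-\tfrac\mu2\|u_{k+1}-u_q\|^2.$$
Insert both into $\|u_k-u_q\|^2-\|u_{k+1}-u_q\|^2=a_k+2\langle v_k,u_{k+1}-u_q\rangle$ to get (7).

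Now sum (7) with $q=K$ over $k<T$. The left side is at most $(1+\mu T)R^2$. The right side is at least $\sum_{k<T}\sum_{l\ge k}a_l=\sum_l\omega_la_l$. This proves the first bound in (8).

For the second, set $\omega_{-1}=0$ and sum by parts:
$$\sum_k\omega_k^2m_k=\sum_k(\omega_k^2-\omega_{k-1}^2+4\rho\omega_k^2)a_k\le(2+4\rho T)\sum_k\omega_ka_k.\qquad\square$$

**Lemma A.3.** *Let $p<q$ and $\ell=q-p$. Let $\hat u$ interpolate a $\rho$-trajectory linearly between $u_p$ and $u_q$. For $p\le k\le q$,*
$$4\|u_k-\hat u_k\|^2\le\min\Big\{\ell\sum_{l=p}^{q-1}a_l,\ \ \ell^2\sum_{l=p}^{q-1}m_l\Big\}.$$

*Proof.* Sums over $l$ run from $p$ to $q-1$. Put $X=\sum_la_l$ and $\bar v=(u_p-u_q)/\ell$. Since $\sum_l(v_l-\bar v)=0$, we have
$$\hat u_k-u_k=\sum_l\big(\mathbf 1_{l<k}-\tfrac12\big)(v_l-\bar v).$$
By Cauchy–Schwarz,
$$4\|u_k-\hat u_k\|^2\le\ell\sum_l\|v_l-\bar v\|^2=\ell X-\|u_p-u_q\|^2.\tag{9}$$
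This gives the first bound.

Next, sum (7) from $p$ to $q-1$ and use $\|u_j-u_q\|^2\le(q-j)X$:
$$\|u_p-u_q\|^2\ge\sum_l\big(1+2(l-p)\big)a_l-\mu\Big(\ell-1+\frac{\ell(\ell-1)}2\Big)X.$$
The right side of (9) is therefore at most
$$\sum_l\big(\ell-1-2(l-p)\big)a_l+\rho\ell^2X=\sum_{p\le l<l'<q}(a_l-a_{l'})+\rho\ell^2X.$$
Each of the fewer than $\ell^2$ differences is at most $\sum_l(a_l-a_{l+1})_+$. Now apply (5). □

**Proof of Theorem 4.2.** Every interpolation error is at most $2R$. Only gaps of length $\ell\ge2$ contain errors.

*(a)* Write $\Lambda=\Lambda_{\rm av}$ and take $T=K$, so that $\omega_k=k+1$. The gap between grid points $0$ and $1$ contributes at most $4KR^2/r^3$ to the sum of squared errors.

Consider the gap $[p,q]$ between grid points $i\ge1$ and $i+1$, with $\ell\ge2$. Then
$$\ell-1\le7Ki^2/r^3,\qquad \ell\le14Ki^2/r^3,\qquad\omega_p\ge Ki^3/r^3.$$
It follows that $(\ell-1)\ell\le98K\omega_p/r^2$ and $(\ell-1)\ell^2\le1372K\omega_p^2/r^3$. By Lemma A.3, the $\ell-1$ interior levels contribute at most
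$$\min\Big\{\frac{25K}{r^2}\sum_{l=p}^{q-1}\omega_la_l,\ \ \frac{343K}{r^3}\sum_{l=p}^{q-1}\omega_l^2m_l\Big\}.$$
Sum over the gaps, and use (8) and $\Lambda\ge1$:
$$\|u-I_{S_r}u\|_{\rm av}^2\le R^2\min\{4,\ 29\Lambda/r^2,\ 1376\Lambda^2/r^3\}.$$
This proves (a).

*(b)* Write $\Lambda=\Lambda_{\max}$. Take $T=\min\{K,\lfloor1/\rho\rfloor\}$, with $T=K$ if $\rho=0$. Then $\rho T\le1$ and $1/\omega_k\le1/(k+1)+2\rho$. For sums over $r\le k<K$, (8) and Cauchy–Schwarz give
$$\sum\frac1{\omega_k}\le2\Lambda,\qquad\sum\|v_k\|\le2R\sqrt\Lambda,\qquad\sum\omega_k^2m_k\le16R^2.\tag{10}$$

For each of these three series, mark the indices where its partial sums first reach $1/r,\dots,(r-1)/r$ of its total. Let $S$ contain $0,\dots,r$ and $K$, together with $k$ and $k+1$ for each marked $k$. Then $|S|\le r+2+6(r-1)\le7r$.

A gap $[p,q]$ with $\ell\ge2$ has $p\ge r$ and no marked index in $[p,q-1]$. It therefore carries at most a $1/r$ fraction of each series in (10). The error in the gap is at most its path length, which is at most $2R\sqrt\Lambda/r$. If $\Lambda>r/4$, this is also at most $4R\Lambda/r^{3/2}$, and we are done.

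If $\Lambda\le r/4$, then
$$\frac{\ell}{\omega_p+\ell}\le\sum_{l=p}^{q-1}\frac1{\omega_l}\le\frac{2\Lambda}r\le\frac12,$$
so $\ell\le4\Lambda\omega_p/r$. Lemma A.3 then bounds the squared error by
$$\frac{4\Lambda^2}{r^2}\sum_{l=p}^{q-1}\omega_l^2m_l\le\frac{64\Lambda^2R^2}{r^3}.\qquad\square$$

### A.2. Lower Bounds

**Lemma A.4.** *Suppose that $\|v_k\|$ is nonincreasing and that, for all $0\le j<i<K$,*
$$\sum_{l=j+1}^i\big(\|v_l\|^2-\langle v_j,v_l\rangle\big)\le\frac\mu2\Big\|\sum_{l=j+1}^iv_l\Big\|^2.\tag{11}$$
*Then $u$ is a $\rho$-trajectory.*

*Proof.* Set $\phi_k=\sum_{l\ge k}a_l$. For $i>j$, condition (6) is (11) for the pair $(j-1,i-1)$. For $i<j$, it follows from $\langle v_{j-1},v_l\rangle\le\|v_l\|^2$, which holds for $l\le j-1$. □

**Lemma A.5.** *(i) Let $y_1,\dots,y_{4r}$ be orthogonal vectors of norm at least $\tau$, and let $V$ be a linear subspace with $\dim V\le r+1$. Then $\sum_i\operatorname{dist}(y_i,V)^2\ge2r\tau^2$.*

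*(ii) Put $\ell=\lfloor K/(10r)\rfloor$. For $0\le k<8r\ell$, let $y_k=c_0u_k+c_1u_{k+\ell}+c_2u_{k+2\ell}$, where $|c_0|+|c_1|+|c_2|\le4$. Suppose that $\|y_k\|\ge\tau$, and that $y_k\perp y_{k'}$ whenever $|k-k'|\ge2\ell$. Then $w_{\rm av}(r)\ge\tau/10$.*

*Proof.* The squared norms of the projections of orthonormal vectors onto $V$ sum to at most $r+1\le2r$. This proves (i).

For (ii), any affine subspace in (2) lies in such a $V$. Apply (i) to each residue class modulo $2\ell$, and then use the triangle inequality:
$$4r\ell\tau^2\le\sum_k\operatorname{dist}(y_k,V)^2\le16\sum_{k=0}^K\operatorname{dist}(u_k,V)^2.$$
Since $r\ell\ge K/20$ and $K\ge10$, the claim follows. □

We use two building blocks, each in its own space with an orthonormal basis $(e_i)$. For $\theta\in(0,1)$ and an integer $b\ge1$, define
$$\xi_0=e_0,\qquad\xi_j=\theta\xi_{j-1}+\sqrt{1-\theta^2}\,e_j,$$
$$z_j=\frac1{\sqrt{2b}}\sum_i(b-|i-j|)_+\,e_i,\qquad\zeta_j=z_j-z_{j+1}.$$

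**Lemma A.6.** *(i) We have $\langle\xi_i,\xi_j\rangle=\theta^{|i-j|}$, and*
$$\Big\|\sum_lc_l\xi_l\Big\|^2\le\frac2{1-\theta}\sum_lc_l^2,\qquad\sum_{l=1}^t(1-\theta^l)\le(1-\theta)\Big\|\sum_{l=1}^t\xi_{j+l}\Big\|^2.$$

*(ii) We have $\|z_j\|^2\ge b^2/3$ and $\|z_i-z_j\|\le b$, and $z_i\perp z_j$ when $|i-j|\ge2b$. Moreover, $\|\zeta_j\|=1$ and*
$$1-\langle\zeta_j,\zeta_{j+l}\rangle\le\tfrac32\min\{1,l/b\},\qquad\sum_{l=1}^t\langle\zeta_j,\zeta_{j+l}\rangle\ge-\tfrac12.$$

*Proof.* (i) The inner products follow from the recursion. The Gram matrix has row sums at most $2/(1-\theta)$, which gives the first inequality. Keeping only its lower triangle gives the second.

(ii) We have $\|z_j\|^2=(2b^2+1)/6\in[b^2/3,b^2/2]$. The other claims about $z_j$ follow from its nonnegative entries and its support.

The vector $\zeta_j$ has $b$ entries equal to $(2b)^{-1/2}$, followed by $b$ entries equal to $-(2b)^{-1/2}$. Hence $\langle\zeta_j,\zeta_{j+l}\rangle$ equals $1-3l/(2b)$ for $l\le b$, equals $-1+l/(2b)$ for $b\le l\le2b$, and vanishes afterwards. This gives the first inequality. For $l\ge1$, all positive terms precede all negative terms, and the total is $\langle z_j-z_{j+1},z_{j+1}\rangle=-1/2$. This gives the second. □

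**Proof of Theorem 4.3.** By Lemma A.1, trajectories may be rescaled and moved isometrically. They span at most $K$ affine dimensions. It therefore suffices to bound $w_*(r)/R$ from below in a space of any dimension. Orthogonal projection cannot increase a width, so we may test a single component of $u$.

We construct three kinds of trajectories:

1. a $0$-trajectory with $w_{\rm av}(r)/R\gtrsim\mathcal E(r,1)$;
2. a $\rho$-trajectory with $w_{\rm av}(r)/R\gtrsim\mathcal E(r,\rho K)$, when $\rho>0$;
3. a $0$-trajectory with $w_{\max}(r)/R\gtrsim\mathcal E(r,\log(K/r))$.

These imply the theorem. Indeed, every $0$-trajectory is a $\rho$-trajectory, $w_{\max}\ge w_{\rm av}$, and $\mathcal E(r,\Lambda+\Lambda')\le2\max\{\mathcal E(r,\Lambda),\mathcal E(r,\Lambda')\}$.

Put $\ell=\lfloor K/(10r)\rfloor\asymp K/r$.

*Construction 1.* Let $v_k=\sum_{i=k}^{K-1}e_i$. The step lengths decrease, and every summand on the left of (11) vanishes. So this is a $0$-trajectory, and $R\le K^{3/2}$. The vector
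$$y_k=u_k-2u_{k+\ell}+u_{k+2\ell}=\sum_{l=k}^{k+\ell-1}\ \sum_{i=l}^{l+\ell-1}e_i$$
is supported in $[k,k+2\ell-2]$, and its entries sum to $\ell^2$. Hence $\|y_k\|\ge\ell^{3/2}/\sqrt2$. Lemma A.5(ii) gives $w_{\rm av}(r)/R\gtrsim r^{-3/2}$.

*Construction 2.* Take $\theta=1-\mu/4$ and $b=\ell$. Let
$$u_k=\Big(\sum_{l=k}^{K-1}\xi_l,\ \beta z_k\Big),\qquad\beta=\begin{cases}0,&\mu\ell<1,\\1/3,&\mu\ell\ge1.\end{cases}$$
The steps $v_k=(\xi_k,\beta\zeta_k)$ have constant length. When $\mu\ell\ge1$, we have $1-\theta^l\ge1-e^{-l/(4\ell)}\ge\frac15\min\{1,l/\ell\}$. So in both cases, Lemma A.6(ii) gives
$$\beta^2\big(1-\langle\zeta_j,\zeta_{j+l}\rangle\big)\le1-\theta^l.$$
By Lemma A.6(i), the left side of (11) is at most
$$2\sum_{l=1}^{i-j}(1-\theta^l)\le\frac\mu2\Big\|\sum_{l=j+1}^i\xi_l\Big\|^2.$$
Thus $u$ is a $\rho$-trajectory, and $R^2\le8K/\mu+\beta^2\ell^2$.

If $\mu\ell\ge1$, apply Lemma A.5(ii) to the second component, with $y_k=z_k/3$. This gives
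$$\frac{w_{\rm av}(r)}R\gtrsim\frac{\ell}{\sqrt{K/\mu+\ell^2}}\asymp\min\Big\{1,\frac{\sqrt{\rho K}}r\Big\}.$$

If $\mu\ell<1$, take
$$y_k=(u_{k+\ell}-u_{k+2\ell})-\theta^\ell(u_k-u_{k+\ell})=\sqrt{1-\theta^2}\sum_{l=k}^{k+\ell-1}\sum_{i=1}^{\ell}\theta^{\ell-i}e_{l+i}.$$
This vector is supported in $[k+1,k+2\ell-1]$. Since $\theta^\ell\ge3/4$, its entries sum to at least $\frac38\sqrt\mu\,\ell^2$. Hence $\|y_k\|\gtrsim\sqrt\mu\,\ell^{3/2}$, and Lemma A.5(ii) gives
$$\frac{w_{\rm av}(r)}R\gtrsim\frac{\mu\ell^{3/2}}{\sqrt K}\asymp\frac{\rho K}{r^{3/2}}.$$

*Construction 3.* Write $\Lambda=\log(K/r)$. We use a polygon with edges $j=0,\dots,J-1$, where edge $j$ consists of $n_j$ identical steps $s_j$. Zero steps are appended to reach $K$ steps. The summand in (11) is zero on the edge containing the reference step, and it is constant on each later edge. So (11) holds with $\mu=0$ provided that
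$$\sum_{l=j+1}^in_l\big(\langle s_j,s_l\rangle-\|s_l\|^2\big)\ge0\qquad(0\le j<i<J).\tag{12}$$
In both cases below, $\|s_j\|$ decreases.

*Case $\Lambda\le18r$.* Take $J=4r$ and $\theta=(J/K)^{1/J}$, so that $1-\theta\asymp\Lambda/r$. Set $s_j=\theta^j\xi_j$ and $n_j=\lfloor\theta^{-j}\rfloor$. There are at most $J\theta^{-J}=K$ steps, and every term in (12) vanishes. The edge lengths lie in $[1/2,1]$, so $R^2\le2J/(1-\theta)$.

Suppose all levels lie within $\epsilon$ of a linear subspace $V$ of dimension at most $r+1$. Then each $\xi_j$ lies within $4\epsilon$ of $V$. By the recursion, each of the $4r$ orthogonal vectors $\sqrt{1-\theta^2}\,e_j$ lies within $8\epsilon$ of $V$. Lemma A.5(i) gives $\epsilon\gtrsim\sqrt{1-\theta}$. Therefore
$$\frac{w_{\max}(r)}R\gtrsim\frac{1-\theta}{\sqrt J}\asymp\frac\Lambda{r^{3/2}}.$$

*Case $\Lambda>18r$.* Take $\theta=3/4$, $b=\lfloor\Lambda/(18r)\rfloor$ and $J=8rb$. Set $n_j=9^j$ and $s_j=9^{-j}(\xi_j,\zeta_j)$. There are at most $9^J\le e^\Lambda\le K$ steps. By Lemma A.6, the sum in (12) is at least
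$$9^{-j}\Big(\frac34-\frac12\Big)-2\sum_{l>j}9^{-l}=0.$$

After a translation, the vertices of the polygon are $(\sum_{l=j}^{J-1}\xi_l,\ z_j)$. Hence $R^2\le8J+b^2$. Their second components include the $4r$ orthogonal vectors $z_0,z_{2b},\dots,z_{2b(4r-1)}$. Lemma A.5(i) gives $w_{\max}(r)\ge b/\sqrt6$. Therefore
$$\frac{w_{\max}(r)}R\gtrsim\frac b{\sqrt{rb+b^2}}\asymp\min\Big\{1,\frac{\sqrt\Lambda}r\Big\}.\qquad\square$$

### A.3. Bits and Synchronization

**Proof of Theorem 4.4.** Write $\mathcal E(t)=\mathcal E(t,\Lambda_{\rm av})$.

*Upper bound.* We use the classical multiscale coding argument (Lorentz, 1966). Choose $J$ with $r/2<2^J\le r$. Put $I_j=I_{S_{2^j}}$ and $I_{-1}=0$. The grids are nested and $u_0=0$, so $I_ju-I_{j-1}u$ lies in a fixed space of dimension at most $2^jd$. By Theorem 4.2(a), or directly for $j=0$, its norm is at most
$$C\mathcal E(2^j)\le C4^{J-j}\mathcal E(2^J).$$

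A Euclidean ball of radius $t$ in dimension $D$ has a $\delta$-net of size at most $(1+2t/\delta)^D$. So this difference can be coded to accuracy $2^{j-J}\mathcal E(2^J)$ with $O(2^jd(1+J-j))$ bits. Summing over $0\le j\le J$ gives $O(rd)$ bits. The total error is at most $42\,\mathcal E(2^J)\le C\mathcal E(r)$.

*Lower bound.* We use concentration on the rotation group (Meckes, 2019, Chapter 5). If $d\ge3$, $O$ is Haar distributed on $SO(d)$, and $F$ is $\lambda$-Lipschitz in the Frobenius norm, then
$$\Pr\big(F(O)\ge\mathbb EF(O)+t\big)\le\exp(-cdt^2/\lambda^2).\tag{13}$$

Take the trajectory of Theorem 4.3 for $*=\mathrm{av}$, translated so that $u_0=0$, and put $\delta=w_{\rm av}(r)$. Let $U$ be the matrix with columns $u_k$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values. Then $\sum_{i>r}\sigma_i^2\ge(K+1)\delta^2$. Every rotation $OU$ is a trajectory in the class to be coded.

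Choose a contraction $Q$ such that $M=UQ$ has singular values $\min\{\sigma_i,\sigma_r\}$. Then
$$\|M\|_{\rm op}=\sigma_r,\qquad\|M\|_F^2\ge\max\{r\sigma_r^2,\ (K+1)\delta^2\}.$$
Suppose a codeword $Y$ approximates $OU$ to error $\delta/2$. Then $\|OM-YQ\|_F\le\|M\|_F/2$. In particular $YQ\ne0$, and $Z=YQ/\|YQ\|_F$ satisfies
$$\langle OM,Z\rangle\ge\tfrac{\sqrt3}2\|M\|_F\ge\tfrac{\sqrt{3r}}2\sigma_r.$$
The function $O\mapsto\langle OM,Z\rangle$ has mean zero and is $\sigma_r$-Lipschitz. By (13), each codeword serves at most an $e^{-crd}$ fraction of the rotations. The code therefore needs at least $e^{crd}$ codewords. □

**Proof of Corollary 4.5.** Since $I_S$ is linear, the device average is preserved and
$$h_n^+-\bar h=(\mathrm{Id}-I_S)(h_n-\bar h).$$
A variance is at most the corresponding second moment. So at every level $k$,
$$\frac1N\sum_n\|(h_n^+-\bar h)_k\|^2\le\frac1N\sum_n\|(h_n-I_Sh_n)_k\|^2.\tag{14}$$

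Write $h_n=u_n+(h_n-u_n)$ and apply the triangle inequality in mean square. Theorem 4.2(a) bounds the first part by $40\bar R\,\mathcal E(r,\Lambda_{\rm av})$. The second part contributes at most $2\Delta$, because each interpolated entry is a fixed convex combination of two entries.

For the last claim, the stacked sequence $(u_{1,k},\dots,u_{N,k})_k$ is a $\rho$-trajectory of the loss $\sum_n\mathcal L_n(x_n)$ on $\mathbb R^{Nd}$. Its radius is at most $\sqrt N\,\bar R$. Apply Theorem 4.2(b) to this trajectory and use (14). □
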